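# An Elementary Proof of an Error Estimate for Newton's Method in Optimal Control of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is Veliov's error estimate [12, Theorem 4] for the generalized Newton (SQP) method applied to the Heun discretization of a heterogeneous control problem. In such a problem, ordinary control systems indexed by a parameter $p$ (age, for instance) interact through integrals over $p$. The estimate assumes smooth data, coercivity, a scalar parameter and a Lipschitz optimal control. It bounds the uniform error of the iterates, started near the solution, by a quadratically convergent term plus a discretization term that is typically of second order. We give a complete proof using only Gronwall's inequality, Brouwer's theorem and basic facts about differential equations.

The statement in [12] needs a correction. It disregards the regularity in $p$ of the initial datum and of the derivative $g_s$ of the coupling integrand, and two examples in Section 5 show that it is false as printed. We take the initial datum continuous (in [12] it is only in $L_\infty$, although the scheme samples it), keep the other hypotheses, and add a term $\vartheta_N$ measuring the roughness of these two data. If they are Lipschitz in $p$ with derivatives of uniformly bounded variation, then $\vartheta_N=O(h^2)$ and we obtain exactly the estimate of [12].

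The proof in [12], the only one we know, rests on the abstract theory of [4] and on Taylor expansions of the separate residuals. Its stability part, which is only sketched, requires a discrete coercivity inequality modelled on [3, 5] and a result from [7] on linear-quadratic problems. None of these is needed here. We prove one uniform estimate for the *continuous* linearized system by testing coercivity on rectangles, and the discrete estimate follows by viewing grid functions as step functions.

Several ingredients are borrowed. The stage form of the adjoint scheme is due to Hager [8], and the use of the averaged moduli of [11] follows [5, 12]. Step-function extensions occur in [3], and discretization errors are derived from stability of the continuous system in [2]. The pointwise inequality in our stability lemma is the one behind error bounds for P-matrices [9]. Passing from $L_2$-coercivity to $L_\infty$-stability is classical for ordinary systems [3]; see [1, 6] for recent results on Newton-type methods. Those arguments use that the nonlocal part of the Hessian is smoothing. Here it contains integrals in $t$ alone and in $p$ alone, and the rectangles serve to handle them.

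Section 2 states the problem and its optimality system. Section 3 reduces the estimate to smoothness, consistency and stability. Section 4 describes the scheme. Section 5 verifies the three conditions and ends with the theorem and the examples.

## 2 The Model and Its Optimality System

Let $P=[0,\kappa]$ and $Q=[0,T]\times P$. The problem is

$$\min\int_P l(x(T,p))\,dp, \tag{1}$$

$$\dot x(t,p)=f(x(t,p),y(t,p),u(t,p)),\qquad x(0,p)=\varphi(p), \tag{2}$$

$$y(t,p)=\int_P g(p,x(t,q),u(t,q))\,dq,\qquad u(t,p)\in U. \tag{3}$$

All functions are finite-dimensional, bounded and measurable, and $x$ is Lipschitz in $t$ uniformly in $p$. As in [12, (A3′)], there is no running cost and $g$ does not depend on $y$. We write $s=(x,y,u)$, $g(p,s)=g(p,x,u)$ and $x(t)=x(t,\cdot)$, and denote by $\mathcal U$ the set of measurable controls with values in $U$. Transposition signs are omitted.

**Suppositions:**

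(A1) $U$ is convex and compact, and $\varphi$ is continuous.

(A2) The functions $f,g,l$ and their derivatives in $s$ up to order two are Lipschitz in $s$ on bounded sets, uniformly in $p$. The derivative $g_p$ exists and is Lipschitz in $p$, uniformly for bounded $s$.

*Existence.* The problem has a solution $\hat s=(\hat x,\hat y,\hat u)$.

*Regularity.* The control $\hat u$ is Lipschitz in each of $t$ and $p$, uniformly in the other.

By (A2), $g_s$ and $g_{ss}$ are locally uniform limits of difference quotients, hence continuous in $(p,s)$.

For a function $z=(s,\xi,\eta)$ on $P$, the gradient of the Hamiltonian has the components

$$\begin{gathered}
H_\xi(z)(p)=f(s(p)),\qquad H_\eta(z)(p)=\int_P g(p,s(q))\,dq,\\
H_s(z)(p)=\xi(p)f_s(s(p))+\int_P\eta(q)g_s(q,s(p))\,dq .
\end{gathered}\tag{4}$$

Here $H_s=(H_x,H_y,H_u)$, and $H_y=\xi f_y$. We write $H_\bullet$ for any of these components. Their derivatives at $z$, evaluated at $p$, are

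$$\begin{gathered}
DH_\xi\,\Delta z=f_s(s(p))\Delta s(p),\qquad DH_\eta\,\Delta z=\int_P g_s(p,s(q))\Delta s(q)\,dq,\\
DH_s\,\Delta z=H_{ss}(z)(p)\Delta s(p)+\Delta\xi(p)f_s(s(p))+\int_P\Delta\eta(q)g_s(q,s(p))\,dq,
\end{gathered}\tag{5}$$

where $H_{ss}(z)(p)=\xi(p)f_{ss}(s(p))+\int_P\eta(q)g_{ss}(q,s(p))\,dq$. With $N_U$ the normal cone to $U$ (empty outside $U$), the optimality system is

$$x(t)=\varphi+\int_0^tH_\xi(z(\sigma))\,d\sigma,\qquad y=H_\eta(z), \tag{6}$$

$$\xi(t)=l_x(x(T))+\int_t^TH_x(z(\sigma))\,d\sigma,\qquad \eta=H_y(z), \tag{7}$$

$$0\in H_u(z)+N_U(u). \tag{8}$$

We also need the linearized state equations

$$\Delta\dot x=f_s(\hat s)\Delta s,\quad \Delta x(0)=0,\quad \Delta y(t,p)=\int_Pg_s(p,\hat s(t,q))\Delta s(t,q)\,dq. \tag{9}$$

**Proposition 1** *The solution $\hat s$ has a continuous representative, which extends to a continuous $\hat z=(\hat s,\hat\xi,\hat\eta)$ satisfying (6)–(8) everywhere in $Q$. The functions $\hat z$, $\hat x_t$ and $\hat\xi_t$ are Lipschitz in $t$, uniformly in $p$.*

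**Proof.** The control $\hat u$ is Lipschitz on $Q$, and by (3) so is $\hat y$. Gronwall's inequality gives
$$|\hat x(t,p)-\hat x(t,q)|\le C(|\varphi(p)-\varphi(q)|+|p-q|),$$
so $\hat x$ may be taken continuous. After elimination of $\eta$, (7) is a linear differential equation in $C(P)$. It defines $\hat\xi$ and $\hat\eta$. The Lipschitz properties can be read off (6) and (7).

Let $u\in\mathcal U$ be continuous and put $\Delta u=u-\hat u$. With the control $\hat u+\lambda\Delta u$, equations (2), (3) form a differential equation in $C(P)$ whose right-hand side is $C^1$ in $(x,\lambda)$. Its solution is differentiable in $\lambda$ at $0$, and the derivative satisfies (9). By (7) and (9),
$$\frac d{dt}\int_P\hat\xi\Delta x=\int_PH_u(\hat z)\Delta u .$$
Optimality therefore gives
$$0\le\int_Pl_x(\hat x(T))\Delta x(T)=\int_QH_u(\hat z)\Delta u.$$
Taking $\Delta u=\chi\,(v-\hat u)$ with $v\in U$ and arbitrary continuous $\chi:Q\to[0,1]$, we obtain (8). Q.E.D.

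The last supposition is the following.

*Coercivity.* There is $\rho>0$ such that every solution of (9) with $\Delta u\in\mathcal U-\mathcal U$ satisfies

$$\int_P\langle l_{xx}(\hat x(T))\Delta x(T),\Delta x(T)\rangle+\int_Q\langle H_{ss}(\hat z)\Delta s,\Delta s\rangle\ge\rho\int_Q|\Delta u|^2. \tag{10}$$

## 3 Newton's Method near an Approximate Solution

Let $Z_N$ and $D_N$ be normed spaces, and let $F_N:Z_N\to D_N$ and $W_N:Z_N\rightrightarrows D_N$. The Newton method for the inclusion $0\in F_N(z)+W_N(z)$ is

$$0\in F_N(z^k)+DF_N(z^k)(z^{k+1}-z^k)+W_N(z^{k+1}). \tag{11}$$

Fix points $\bar z_N\in Z_N$. Suppose that the following conditions hold for all large $N$, with positive $\beta,M,L$ independent of $N$.

(B1) (*Smoothness*) $DF_N$ is Lipschitz with constant $M$ on the ball $\|w-\bar z_N\|\le\beta$.

(B2) (*Consistency*) There are $d_N\in F_N(\bar z_N)+W_N(\bar z_N)$ with $\|d_N\|\to0$.

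(B3) (*Stability*) For each $w$ in that ball and each $d\in D_N$, the inclusion $d\in DF_N(w)z+W_N(z)$ has exactly one solution $z$, which is Lipschitz in $d$ with constant $L$.

Condition (B3) is a uniform version of Robinson's strong regularity [10]. The following standard argument compares the iterates directly with $\bar z_N$, so no solution of the discrete inclusion has to be constructed.

**Proposition 2** *For every $\gamma\in(0,1)$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\|z^0-\bar z_N\|\le\delta$, then (11) defines a unique sequence, and*
$$\|z^k-\bar z_N\|\le\gamma^{2^k-1}\|z^0-\bar z_N\|+2L\|d_N\|.$$

**Proof.** Put $e_k=\|z^k-\bar z_N\|$, $a_k=\gamma^{2^k-1}e_0$ and $b=L\|d_N\|$. Choose $\delta\le\beta/2$ with $LM\delta\le\gamma$. Take $N_0$ so large that $4b\le\beta$ and $4LMb\le1$.

Suppose that $e_k\le a_k+2b$, as is true for $k=0$. Then $e_k\le\beta$, so $z^{k+1}$ exists and is unique. Both $z^{k+1}$ and $\bar z_N$ solve the inclusion in (B3) with $w=z^k$, and the two left-hand sides differ by
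$$d_N-\big[F_N(\bar z_N)-F_N(z^k)-DF_N(z^k)(\bar z_N-z^k)\big].$$
Hence
$$e_{k+1}\le b+\tfrac12LMe_k^2\le b+LMa_k^2+4LMb^2\le a_{k+1}+2b .$$
Q.E.D.

## 4 The Scheme for Heterogeneous Systems

Let $h=T/N$, $t_i=ih$ and $P_N=\{p_j=j\kappa/N:0\le j\le N\}$. Integrals over $P$ are replaced by a composite rule $I^Nv=\sum_j\alpha_jv(p_j)$ with $\alpha_j>0$. This means that $P$ is divided into *panels*, each consisting of a bounded number of mesh intervals, and that $I^N$ is a sum of rules on the panels which have nonnegative weights and are exact for affine functions. We denote by $H^N_\bullet$ the expressions (4) with $I^N$ in place of the integral.

An element $z\in Z_N$ consists of functions $x_0,\dots,x_N$ and $y_i,u_i',u_i'',\xi_i,\eta_i$ ($0\le i<N$) on $P_N$. Its norm is
$$\|z\|=\max_{P_N}|x_N|+\max_{i<N}\max_{P_N}\big(|x_i|+|y_i|+|u_i'|+|u_i''|+|\xi_i|+|\eta_i|\big).$$
The reference point $\bar z_N=\pi_N\hat z$ is given by
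$$x_i=\hat x(t_i),\quad y_i=\hat y(t_i),\quad u_i'=\hat u(t_i),\quad u_i''=\hat u(t_{i+1}),\quad\xi_i=\hat\xi(t_{i+1}),\quad\eta_i=\hat\eta(t_i).$$

To each $z\in Z_N$ and each time step we attach two *stages*,
$$z_i'=(x_i,y_i,u_i',\tilde\xi_i,\eta_i),\qquad z_i''=(\tilde x_i,\tilde y_i,u_i'',\xi_i,\tilde\eta_i).$$
Their new entries are computed in the order

$$\begin{aligned}
\tilde x_i&=x_i+hf(x_i,y_i,u_i'), &\tilde y_i(p)&=I^Ng(p,\tilde x_i(\cdot),u_i''(\cdot)),\\
\tilde\eta_i&=\xi_if_y(\tilde x_i,\tilde y_i,u_i''), &\tilde\xi_i&=\xi_i+hH^N_x(z_i'').
\end{aligned}\tag{12}$$

In particular, identically in $z$,

$$\tilde y_i=H^N_\eta(z_i''),\qquad\tilde\eta_i=H_y^N(z_i''). \tag{13}$$

The optimality system of the Heun discretization is

$$0=-x_i+\varphi+\frac h2\sum_{0\le m<i}\big[H^N_\xi(z_m')+H^N_\xi(z_m'')\big], \tag{14}$$

$$0=-\xi_i+l_x(x_N)+\frac h2\sum_{i<m<N}\big[H^N_x(z_m')+H^N_x(z_m'')\big], \tag{15}$$

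$$0=-y_i+H^N_\eta(z_i'),\qquad0=-\eta_i+H^N_y(z_i'), \tag{16}$$

$$0\in H^N_u(z_i')+N_U(u_i'),\qquad0\in H^N_u(z_i'')+N_U(u_i''). \tag{17}$$

Here $0\le i\le N$ in (14) and $0\le i<N$ elsewhere. The single-valued terms define $F_N$, and the normal cones define $W_N$. The space $D_N$ of residuals carries the maximum norm.

**Remark 1** Taking differences of consecutive equations in (14), (15) and writing out the stages gives the system [12, (21), (22), (24)–(28)]. Such a linear recombination of equations does not change the Newton iterates. The stages are abbreviations and not new unknowns.

We have removed three misprints. The terminal condition is that of [12, (32)]. The normal cones have the sign of [12, (15)]. Our $\eta_i$ is twice that of [12, (24)–(27)], as the definition of $\pi_N$ requires.

The entry $y_i$ of $z_i'$ is an independent variable, as in [12, (33)]. If it is replaced there by $H^N_\eta(z_i')$, the proof below applies with this entry treated like $\tilde y_i$.

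## 5 Error Analysis

Throughout, $C$ denotes constants independent of $N$, and $O(a)$ is a quantity bounded at every point by $Ca$.

**Verification of (B1).** The map $F_N$ and the stages are built from $f,f_s,g,g_s,l_x$ by compositions, products, and sums whose weights have bounded total. By (A2), these maps and their first derivatives are bounded and Lipschitz on bounded sets, uniformly in $N$. The same holds for $H^N_\bullet$.

**Verification of (B2).** For a function $v$ on an interval, the averaged modulus of smoothness is
$$\tau(v;h)=\int\sup\{|v(a)-v(b)|:\ |a-t|\le h/2,\ |b-t|\le h/2\}\,dt .$$
If $v$ is defined only almost everywhere, the infimum over its extensions is taken. If $v$ has bounded variation, then $\tau(v;h)\le h\operatorname{Var}v$. Put
$$\tau^t=\sup_p\tau(\hat u_t(\cdot,p);h),\qquad\tau^p=\sup_t\tau(\hat u_p(t,\cdot);h).$$

For a continuous function $v$ on an interval divided into panels $B=[a,b]$, let $\Pi v$ be its affine interpolant at the ends of each panel, and set
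$$R(v)=\sum_B|B|\Big(\max_B|v-\Pi v|+|v(b)-v(a)|^2\Big).$$
We write $R^p$ for the panels of $I^N$ and $R^t$ for the panels $[t_i,t_{i+1}]$. On each panel the rule is exact for $\Pi v$. Hence the error of $I^N$ is at most $2R^p(v)$, and the error of the trapezoidal rule between any two time nodes is at most $2R^t(v)$. Define

$$\vartheta_N=R^p(\varphi)+\sup_{s\in\hat s(Q)}R^p(g_s(\cdot,s)),\qquad\varepsilon_N=h(h+\tau^t+\tau^p)+\vartheta_N. \tag{18}$$

Then $\varepsilon_N\to0$, since $\tau^t,\tau^p$ are bounded and $\varphi,g_s$ are uniformly continuous on compact sets.

**Lemma 1** *Let $R$ be $R^p$ or $R^t$.*

*(a) If $v=(v_1,\dots,v_n)$ takes values in a ball on which $D\Phi$ is bounded and Lipschitz, then $R(\Phi(v))\le C\sum_jR(v_j)$. The constant depends only on these two bounds.*

*(b) For a continuous family $v_\lambda$, with $\lambda$ in a subinterval of $[0,T]$ or $P$,*
$$R\Big(v+\int v_\lambda\,d\lambda\Big)\le C\Big(R(v)+\int R(v_\lambda)\,d\lambda\Big).$$

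*(c) If $v$ is Lipschitz, then $R(v)\le Ch(h+\tau(\dot v;h))$, with $C$ depending on the Lipschitz constant.*

**Proof.** (a) On $B=[a,b]$, the function $\Phi(v)$ differs from the affine function $\Phi(v(a))+D\Phi(v(a))(\Pi v-v(a))$ by at most
$$C\Big(\max_B|v-\Pi v|+|v(b)-v(a)|^2\Big).$$
Its distance from its own interpolant is at most twice this. Also $|\Phi(v(b))-\Phi(v(a))|\le C|v(b)-v(a)|$.

(b) Use the triangle inequality for the first term of $R$ and the Cauchy–Schwarz inequality for the second.

(c) The squared increments contribute $O(h^2)$. On $B$, the derivative of $v-\Pi v$ is $\dot v$ minus its mean. Therefore
$$\sum_B|B|\max_B|v-\Pi v|\le\sum_B\int_B\int_B|\dot v(t)-\dot v(\sigma)|\,dt\,d\sigma\le2\int_0^{Ch}\Omega(\sigma)\,d\sigma,$$
where $\Omega(\sigma)=\int|\dot v(t+\sigma)-\dot v(t)|\,dt$, over those $t$ for which the integrand is defined. The function $\Omega$ is subadditive, and $\Omega(\sigma)\le\tau(\dot v;h)$ for $\sigma\le h/2$. The claim follows. Q.E.D.

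**Lemma 2** *The stages of $\pi_N\hat z$ satisfy*

$$z_i'=\hat z(t_i)+O(\varepsilon_N),\qquad z_i''=\hat z(t_{i+1})+O(\varepsilon_N), \tag{19}$$

*and (B2) holds with $\|d_N\|\le C\varepsilon_N$.*

**Proof.** *The variable $p$.* The derivative $\hat y_p$ is Lipschitz in $p$ by (A2). So Lemma 1(c) gives $R^p(\hat u(t))+R^p(\hat y(t))\le C\varepsilon_N$. By (6) and Lemma 1(a), (b),
$$R^p(\hat x(t))\le C\varepsilon_N+C\int_0^tR^p(\hat x(\sigma))\,d\sigma,$$
and Gronwall's inequality yields $R^p(\hat x(t))\le C\varepsilon_N$.

For fixed $t$, the value $H_x(\hat z(t))(p)$ is a function of $(\hat s(t,p),\hat\xi(t,p))$ to which Lemma 1(a) applies, uniformly in $t$. The same argument, run backwards in (7), therefore gives $R^p(\hat\xi(t))\le C\varepsilon_N$, and then $R^p(\hat\eta(t))\le C\varepsilon_N$. By Lemma 1(a) and (18), both integrands in (4) have $R^p\le C\varepsilon_N$ as functions of $q$. Thus

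$$H^N_\bullet(\hat z(t))=H_\bullet(\hat z(t))+O(\varepsilon_N)\quad\text{on }P_N. \tag{20}$$

*The variable $t$.* By Lemma 1(c) and Proposition 1, the bound $R^t\le C\varepsilon_N$ holds for $\hat u,\hat x,\hat\xi$, uniformly in $p$. By Lemma 1(a), (b), it passes successively to $\hat y$, $\hat\eta$, $H_\xi(\hat z)$ and $H_x(\hat z)$.

*The stages.* We follow the order of (12). Since $\hat x_t$ is Lipschitz in $t$, we have $\tilde x_i=\hat x(t_{i+1})+O(h^2)$. By (20), $\tilde y_i=\hat y(t_{i+1})+O(\varepsilon_N)$, and then $\tilde\eta_i=\hat\eta(t_{i+1})+O(\varepsilon_N)$. Finally,
$$\tilde\xi_i=\hat\xi(t_{i+1})-h\hat\xi_t(t_{i+1})+O(h\varepsilon_N)=\hat\xi(t_i)+O(\varepsilon_N).$$
This proves (19).

By (19) and (20), we may replace $H^N_\bullet(z_i')$ by $H_\bullet(\hat z(t_i))$ and $H^N_\bullet(z_i'')$ by $H_\bullet(\hat z(t_{i+1}))$, with an error $O(\varepsilon_N)$. Then (16) and (17) hold exactly, by (6)–(8). Equations (14) and (15) become (6) at $t_i$ and (7) at $t_{i+1}$, with the time integrals replaced by trapezoidal sums. The errors of these sums are $O(\varepsilon_N)$ by the bounds on $R^t$. Q.E.D.

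**Verification of (B3).** We begin with the continuous problem. For a bounded Borel function $\zeta=(x,y,u,\xi,\eta)$ on $Q$, write $(\hat H_\bullet\zeta)(t)=DH_\bullet(\hat z(t))\zeta(t)$. The linearization of (6), (7) is

$$\begin{aligned}
x(t)&=\int_0^t\hat H_\xi\zeta\,d\sigma,& y&=\hat H_\eta\zeta,\\
\xi(t)&=l_{xx}(\hat x(T))x(T)+\int_t^T\hat H_x\zeta\,d\sigma,&\eta&=\hat H_y\zeta .
\end{aligned}\tag{21}$$

A *step function* is a function that is constant on the cells $I\times J$ given by finite partitions of $[0,T]$ and $P$ into intervals of positive length.

**Lemma 3** *Suppose that $u$ is a step function with values in $U-U$, that (21) holds everywhere up to errors of size at most $e$, and that*
$$\langle\hat H_u\zeta,u\rangle\le e|u|\quad\text{at every point of }Q.$$
*Then $\sup_Q|\zeta|\le Ce$, where $C$ does not depend on the partitions.*

**Proof.** *Reduction to the control.* For functions on $P$, use the norms $|v|_p=|v(p)|+\int_P|v|$. By (5),
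$$|(\hat H_\bullet\zeta)(t)|_p\le C|\zeta(t)|_p ,$$
uniformly in $t$ and $p$. Moreover, $\hat H_\eta\zeta$ involves only $(x,u)$, $\hat H_\xi\zeta$ only $(x,y,u)$, and $\hat H_y\zeta$ only $(x,y,u,\xi)$. Eliminating $y$ and $\eta$ from (21) thus leaves a forward Volterra equation for $x$, followed by a backward one for $\xi$.

Consequently, for every bounded control component $v$, system (21) has a unique exact solution $\zeta[v]$. Gronwall's inequality in the norm $|\cdot|_p$ shows that every solution with errors at most $e$ satisfies

$$|\zeta(t)|_p\le C\Big(e+|u(t)|_p+\int_0^T|u(\sigma)|_p\,d\sigma\Big). \tag{22}$$

It therefore suffices to bound $u$.

Define the linear operator $Av=\hat H_u\zeta[v]$. Applying (22) to $\zeta-\zeta[u]$, whose control component vanishes, we get

$$\langle Au,u\rangle\le Ce|u|\quad\text{on }Q. \tag{23}$$

Applying (22) to $\zeta[v]$, we get

$$|Av(t,p)|\le C\big(|v(t,p)|+a_v(t)+b_v(p)+c_v\big), \tag{24}$$

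where $a_v(t)=\int_P|v(t,q)|\,dq$, $b_v(p)=\int_0^T|v(\sigma,p)|\,d\sigma$ and $c_v=\int_Q|v|$.

Next let $\zeta[v]=(s,\xi,\eta)$, with $s=(x,y,v)$. Computing $\int_P\langle\hat H_s\zeta[v],s\rangle$ once from (21) and once from (5) gives
$$\int_P\big(-\dot\xi x+\eta y+\langle Av,v\rangle\big)=\int_P\big(\langle H_{ss}(\hat z)s,s\rangle+\xi\dot x+\eta y\big).$$
Integration in $t$ shows that $\int_Q\langle Av,v\rangle$ is the left-hand side of (10). Hence

$$\int_Q\langle Av,v\rangle\ge\rho\int_Q|v|^2\qquad(v\in\mathcal U-\mathcal U). \tag{25}$$

*Testing on rectangles.* Let $S$ be a rectangle made of cells, and let $\|\cdot\|_S$ denote the root mean square over $S$. Put $v=u\mathbf 1_{Q\setminus S}$. Then $u-v=u\mathbf 1_S$ is a step function with values in $U-U$, so it belongs to $\mathcal U-\mathcal U$. By (25),
$$\rho\int_S|u|^2\le\int_S\langle Au-Av,u\rangle .$$
Since $v=0$ on $S$, inequalities (23), (24) and the Cauchy–Schwarz inequality give

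$$\|u\|_S\le C\big(e+\|a_v\|_S+\|b_v\|_S+c_v\big). \tag{26}$$

Note that $a_v\le a_u$, $b_v\le b_u$ and $c_v\le c_u$. We apply (26) to smaller and smaller rectangles.

1. Take $S=Q$. Then $v=0$, so $\|u\|_Q\le Ce$. It follows that $\|a_u\|_Q+\|b_u\|_Q+c_u\le Ce$.

2. Take $S=I\times P$, with $I$ an interval of the partition. Then $a_v=0$ on $S$, and $\|b_u\|_S=\|b_u\|_Q$ because $b_u$ does not depend on $t$. So $\|u\|_S\le Ce$. As $u$ does not depend on $t$ in $S$, this gives $a_u\le Ce$ on $I$, and hence everywhere. The strips $[0,T]\times J$ give $b_u\le Ce$ in the same way.

3. Take for $S$ a single cell. The right-hand side of (26) is now at most $Ce$, so $|u|\le Ce$ on $S$. Q.E.D.

The discrete version follows by perturbation.

**Lemma 4** *There are $\beta>0$ and $L$ such that the following holds for all large $N$ and all $w$ with $\|w-\pi_N\hat z\|\le\beta$. Let $\Delta z\in Z_N$ have control entries in $U-U$. Suppose that*

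*(i) the entries of $DF_N(w)\Delta z$ belonging to (14)–(16) have size at most $e$;*

*(ii) each entry $r$ belonging to (17) satisfies $\langle r,\Delta u\rangle\le e|\Delta u|$, where $\Delta u$ is the corresponding control entry.*

*Then $\|\Delta z\|\le Le$.*

**Proof.** Divide $P$ into consecutive intervals $J_j$ of length $\alpha_j$. The weights of each panel add up to its length, so $J_j$ lies in the union of the panels containing $p_j$. Thus $J_j$ is within $O(h)$ of $p_j$. Divide each time step into its first half $I_i'$ and its second half $I_i''$.

Let $w_i',w_i''$ be the stages of $w$. Let $\Delta z_i',\Delta z_i''=O(\|\Delta z\|)$ be the derivatives of the stages at $w$ in the direction $\Delta z$. Define a step function by
$$\zeta=\Delta z_i'(p_j)\ \text{ on }I_i'\times J_j,\qquad\zeta=\Delta z_i''(p_j)\ \text{ on }I_i''\times J_j .$$
We write $\omega$ for quantities that tend to $0$ as $\beta\to0$ and $N\to\infty$, uniformly in $w$ and $\Delta z$.

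By (19) and the uniform continuity of $\hat z$, the values $w_i'(p_j)$ and $w_i''(p_j)$ are within $\omega$ of $\hat z$ on the corresponding cells. The integral of a function that is constant on each $J_j$ equals its quadrature sum. Hence (5) and its discrete counterpart differ only in the arguments of their continuous coefficients, and

$$\hat H_\bullet\zeta=\big(DH^N_\bullet(w_i')\Delta z_i'\big)(p_j)+O(\omega\|\Delta z\|)\quad\text{on }I_i'\times J_j. \tag{27}$$

The same holds with double primes.

We now check the hypotheses of Lemma 3, with $C(e+\omega\|\Delta z\|)$ in place of $e$.

- The equations for $y$ and $\eta$ follow from (27), together with the linearization of (16) on $I_i'$ and the derivative of the identities (13) on $I_i''$.
- By (12), on the $i$-th time step the $x$- and $\xi$-components of $\zeta$ equal $\Delta x_i$ and $\Delta\xi_i$ up to $O(h\|\Delta z\|)$. Subtracting the last two linearized equations (14) gives
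$$\Delta x_N=\Delta x_{N-1}+O(e+h\|\Delta z\|). \tag{28}$$
Each half step has length $h/2$. So by (27), the integrals in (21) equal the linearized sums in (14), (15) up to $O(\omega\|\Delta z\|)$; the incomplete time step contributes $O(h\|\Delta z\|)$. Together with (i) and the continuity of $l_{xx}$, this gives the equations for $x$ and $\xi$.
- The inequality for $u$ follows from (27) and (ii).

Lemma 3 yields $\sup|\zeta|\le C(e+\omega\|\Delta z\|)$. Every entry of $\Delta z$ other than $\Delta x_N$ occurs among the values of $\zeta$, and $\Delta x_N$ is controlled by (28). Thus $\|\Delta z\|\le C(e+\omega\|\Delta z\|)$. It remains to take $\beta$ small and $N$ large enough that $C\omega\le1/2$. Q.E.D.

Now consider two solutions of the inclusion in (B3), with left-hand sides $d$ and $d^*$. By the monotonicity of $N_U$, their difference satisfies the hypotheses of Lemma 4 with $e=\|d-d^*\|$. This gives uniqueness and the Lipschitz bound.

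For existence, apply Lemma 4 with zero controls and $e=0$. It shows that the linearized equations (14)–(16) form a nonsingular square system for $(x,y,\xi,\eta)$. Eliminating these unknowns leaves an inclusion $0\in G(u)+N_{\mathbf U}(u)$, where $G$ is affine and $\mathbf U$ is a finite product of copies of $U$. Its solutions are the fixed points of $u\mapsto\operatorname{proj}_{\mathbf U}(u-G(u))$, and one exists by Brouwer's theorem. This proves (B3).

Proposition 2 and Lemma 2 now give the main result.

**Theorem 1** *For problem (1)–(3), suppose that (A1), (A2), Existence, Regularity and Coercivity hold, and let $\gamma\in(0,1)$. There are $\delta>0$, $N_0$ and $C$ with the following property. If $N\ge N_0$ and $\|z^0-\pi_N\hat z\|\le\delta$, then the Newton method (11) for the system (14)–(17) generates a unique sequence $z^k$, and for all $k\ge0$*
$$\|z^k-\pi_N\hat z\|\le\gamma^{2^k-1}\|z^0-\pi_N\hat z\|+Ch(h+\tau^t+\tau^p)+C\vartheta_N .$$
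*The last term can be omitted whenever $\vartheta_N=O(h(h+\tau^t+\tau^p))$. This is so, in particular, if $\varphi$ and $g_s(\cdot,s)$ are Lipschitz and have derivatives of bounded variation, uniformly for $s\in\hat s(Q)$.*

The last sentence follows from Lemma 1(c). The left-hand side dominates the error estimated in [12, Theorem 4] and also includes the adjoint variables. If, in addition, $\hat u_t(\cdot,p)$ and $\hat u_p(t,\cdot)$ have uniformly bounded variation, the whole discretization term is $O(h^2)$.

We finish by showing that neither part of $\vartheta_N$ can be omitted in general. Let $T=\kappa=1$, $U=[-1,1]$ and $l(x)=x$, and let $I^N$ be the trapezoidal rule with $N=2^\nu$. Put
$$\Psi(p,u)=\sum_{j\ge1}j^{-2}4^{-j}\cos(2\pi2^jp)\sin(2^{j/2}u),\qquad\psi=\Psi_u(\cdot,0).$$
Termwise differentiation shows that $\Psi$ satisfies (A2) and that $\psi\in C^1$. Moreover $\int_P\Psi(p,u)\,dp=0$ and $\int_P\psi=0$, whereas
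$$1>I^N\psi=\sum_{j\ge\nu}j^{-2}2^{-3j/2}\ge\nu^{-2}h^{3/2}.$$

In both examples below, the cost is $\frac12\int_Qu^2$, the optimal control is $\hat u=0$, and (10) holds with $\rho=1$. All hypotheses of [12] are satisfied, and $\tau^t=\tau^p=0$. For $z^0=\pi_N\hat z$, the estimate without $\vartheta_N$ would bound the error of $z^1$ by $Ch^2$.

**Example 1.** Let $f=u^2/2$, $g=x$ and $\varphi=\psi$. The equations for $x_0$ and $y_0$ are linear, so the first iterate has $y_0=I^N\psi$. But $\hat y(0)=0$.

**Example 2.** Let $f=u^2/2+y$, $g=\Psi(p,u)$ and $\varphi=0$. Here $H_x^N\equiv0$, so $z^0$ and $z^1$ both have $\xi_i=1$. Since $\Psi_{uu}(\cdot,0)=0$, the linearization of the second inclusion in (17) is $0\in I^N\psi+u_i''+N_U(u_i'')$. The first iterate therefore has $u_i''=-I^N\psi$.

In each case the error is at least $\nu^{-2}h^{3/2}$, which is not $O(h^2)$.
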